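\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\VC}{\mathit{VC}}
\setlist{itemsep=0pt,topsep=3pt}

\title{Inapproximability of Red-Blue Pebbling:\\ Two Short Counting Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The red-blue pebble game describes the cost of evaluating a DAG with a small fast memory and a large slow memory. B\"ohnlein, Papp and Yzelman proved two inapproximability theorems for this game. Unless P${}={}$NP, (i) the total cost of I/O and computation admits no polynomial-time approximation scheme, and (ii) if recomputation is forbidden, the I/O cost on $n$-node DAGs cannot be approximated in polynomial time to any finite factor, or to an additive $n^{1-\varepsilon}$ term for any fixed $\varepsilon>0$.

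We give short proofs of both theorems. The reductions start from the same problems as before, vertex cover in graphs of degree at most $3$ and clique, but each lower bound is now a direct count of red pebbles in an arbitrary strategy. We prove (i) for every fixed number of processors and every fixed cost of an I/O step. We prove (ii), where the memory size is part of the input, already for 2-layer DAGs.
\end{abstract}

\section{Introduction}

When the data of a computation does not fit into fast memory, some values must be written out and read back, or computed a second time. How often this happens depends on the order of the operations. The red-blue pebble game of Hong and Kung~\cite{HK} makes this precise for a computation given as a directed acyclic graph (DAG). Red pebbles mark the values in fast memory, which holds at most $r$ of them, and blue pebbles mark the values in slow memory. A node can be computed only when all of its inputs are red.

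For an example, take the DAG in Figure~\ref{fig:edge} with $r=m+2$. Suppose that $a_u$ is computed before $a_v$. When $a_v$ is computed, it occupies $m+1$ red pebbles together with $X_v$, so at most one node of $X_u$ is red. But $b_u$ is still waiting for $a_v$, and it needs all of $X_u$. Thus almost all of $X_u$ must be made red a second time. In the opposite order, the same happens to $X_v$. Every strategy therefore pays twice for at least one of $u$ and $v$, just as a vertex cover pays for at least one endpoint of an edge.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,
 grp/.style={draw,rounded corners,minimum width=17mm,minimum height=6mm},
 nd/.style={draw,circle,inner sep=1pt,minimum size=6.5mm}]
\node[grp] (Xu) at (0,0) {$X_u$};
\node[grp] (Xv) at (4.4,0) {$X_v$};
\node[nd] (au) at (1.3,1) {$a_u$};
\node[nd] (av) at (3.1,1) {$a_v$};
\node[nd] (bu) at (0,2.2) {$b_u$};
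\node[nd] (bv) at (4.4,2.2) {$b_v$};
\draw[->,thick] (Xu)--(au); \draw[->,thick] (Xu)--(bu);
\draw[->,thick] (Xv)--(av); \draw[->,thick] (Xv)--(bv);
\draw[->,thick] (au)--(bv); \draw[->,thick] (av)--(bu);
\end{tikzpicture}
\caption{Each box is a group of $m$ sources. An arrow from a box stands for an edge from each of them.}
\label{fig:edge}
\end{figure}

\paragraph{Our Contribution.}
We give new proofs of the two main theorems of B\"ohnlein, Papp and Yzelman~\cite[Theorems 12 and 15]{BPY}.

The first says that minimizing the total cost is APX-hard. The proof in~\cite{BPY} adds chains that discourage recomputation, adds further chains that remove small unwanted savings, and brings every strategy into a normal form by exchange arguments. We show that the bare construction of Figure~\ref{fig:edge} suffices. Making a node red costs at least $1$ whether it is loaded or recomputed, so the two need not be distinguished. For a large constant $m$, the remaining costs are too small to matter.

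The second says that without recomputation, it is NP-hard to tell I/O cost $0$ from I/O cost $n^{1-\varepsilon}$. The proof in~\cite{BPY} uses level gadgets, a normal form for pebbling them, a main tower of nine levels, towers for the vertices and edges of a graph, and finally many copies in series. We use one group of sources for each edge, one group of sinks for each vertex, and one extra sink. Finishing a vertex takes up $q$ units of memory, finishing both ends of an edge releases one unit, and the memory suffices exactly if the input graph has a $q$-clique. Making the unit large gives the gap. As in~\cite{BPY}, the memory size and the in-degree are unbounded in this theorem.

Section~\ref{sec:inapx} contains both single-processor proofs in full. Appendix~\ref{app:k} treats any fixed number of processors.

\section{Related Work}

Demaine and Liu~\cite{DL} show that the basic red-blue game is PSPACE-complete. Papp and Wattenhofer~\cite{PW} reduce vertex cover to the one-shot game, using large input groups that must be visited twice, and the APX-hardness proof in~\cite{BPY} refines their construction. Our first reduction is a stripped-down form of it. The same connection between vertex cover and repeated visits is known in class sequencing; see Correa, Fiorini and Stier-Moses~\cite{CFS}. What we add is an analysis that makes the further gadgets unnecessary.

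One-shot pebbling without I/O is a peak memory problem. Sethi~\cite{Sethi} proves its NP-hardness when pebbles may slide, Austrin, Pitassi and Wu~\cite{APW} prove conditional inapproximability of the peak, and Jin et al.~\cite{Jin} prove hardness for simple weighted DAGs. The tower construction of~\cite{BPY} is adapted to partial computations in~\cite{PSY}. The shortest earlier argument that we know is due to Lamprou et al.~\cite[Proposition 2.7]{Lam}. In a model where tasks may have no output, they show that the minimum peak memory of the incidence DAG of a graph equals its vertex separation number plus one. This identifies the problem with a layout problem whose hardness needs a separate proof, and it gives no gap for I/O. Our second reduction starts from clique and obtains the hardness and the gap together.

Its ingredients also have precedents. Encoding a clique by vertex tasks and edge tasks is classical in scheduling~\cite{LRK}, and ordering purchases and refunds under a budget is studied in~\cite{RKMR}. Padding a clique instance so that all later vertices have many earlier neighbors, as in Lemma~\ref{lem:order}, is used by Gutfraind et al.~\cite{GKLR} for a network installation problem.

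\section{Model Definition}

We use the models of~\cite{BPY}. An instance consists of a DAG on $n$ nodes with maximum in-degree $\Delta_{in}$, and a memory size $r\geq\Delta_{in}+1$. A DAG is \emph{2-layer} if its longest path has length $1$.

\subsection{Single Processor Red-Blue Pebbling}

In the single-processor game (SPP), the DAG is initially empty, and each step applies one of these rules:
\begin{itemize}
\item \emph{load}: put a red pebble on a node that has a blue pebble;
\item \emph{save}: put a blue pebble on a node that has a red pebble;
\item \emph{compute}: put a red pebble on a node whose in-neighbors all have red pebbles;
\item \emph{delete}: remove a pebble.
\end{itemize}
A strategy never has more than $r$ red pebbles on the DAG, and it ends with a pebble on every sink. Loads and saves are the \emph{I/O steps}. In \emph{one-shot SPP}, no node may be computed twice, and the cost is the number of I/O steps. In \emph{SPP with computation costs}, recomputation is allowed, a computation costs $1$, and an I/O step costs a constant $g\geq1$. Deletion is always free. We write $\OPT$ for the minimum cost.

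\subsection{Multiple Processor Red-Blue Pebbling}

In the multiprocessor game (MPP), each of $k$ processors has $r$ red pebbles of its own shade, and the blue pebbles are shared. In one step, any set of processors perform one operation each, using their own shades. These operations must be all loads, all saves, or all computations. The step costs $g\in\mathbb Z^+$ in the first two cases and $1$ in the third. For $k=1$ this is SPP with computation costs.

\section{Fundamental Properties}

\paragraph{Counting live nodes.}
The first pebble on a node always comes from a computation. Hence every strategy computes every sink, and therefore every node.

Fix a strategy. Call a node \emph{plain} if it is computed exactly once and is never saved or loaded. Call it \emph{live} at step $\tau$ if it is computed at step $\tau$ or earlier, and it is either a sink or an in-neighbor of a node computed at step $\tau$ or later. The following observation is standard.

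\begin{lemma}\label{lem:live}
If at least $r+T$ nodes are live at some step of an SPP strategy, then at least $T$ nodes are not plain.
\end{lemma}

\begin{proof}
A plain node receives a single pebble in the whole game, and it is red. This pebble must stay until the last use of the node, or until the end if the node is a sink. So every plain node that is live at step $\tau$ is red right after that step, and there are at most $r$ such nodes.
\end{proof}

\paragraph{Source problems.}
We use two published results. Deciding whether a graph has a clique of a given size is NP-hard~\cite{Karp}. Minimum vertex cover is APX-hard on graphs of maximum degree at most $3$; in particular, there is a constant $\gamma\in(0,1]$ such that it has no polynomial-time $(1+\gamma)$-approximation on these graphs, unless P${}={}$NP~\cite{AK}.

\section{Inapproximability}\label{sec:inapx}

We start with the total cost. APX-hardness is meant with respect to PTAS-reductions.

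\begin{theorem}\label{th:apx}
For all fixed $k,g\in\mathbb Z^+$, MPP is APX-hard. There is an absolute constant $\delta>0$ such that it has no polynomial-time $(1+\delta)$-approximation unless P${}={}$NP, even if $r$ and $\Delta_{in}$ are bounded by a constant depending only on $k$ and $g$.
\end{theorem}

The whole idea is visible for $k=1$, which we prove here. The general case is in Appendix~\ref{app:k}.

\begin{lemma}\label{lem:apx}
The conclusions of Theorem~\ref{th:apx} hold for SPP with computation costs, for every fixed $g\geq1$.
\end{lemma}

\begin{proof}
Let $H$ be a graph with $N$ vertices and maximum degree at most $3$, and let $\VC$ be the size of its smallest vertex cover. We may assume that no vertex is isolated. Then every vertex is in the cover or adjacent to it, so $N\leq4\VC$.

Let $m\geq4$ be a constant to be chosen later, and set $r=m+4$. For each vertex $v$, create a group $X_v$ of $m$ sources and two nodes $a_v$ and $b_v$. The in-neighbors of $a_v$ are the nodes of $X_v$. The in-neighbors of $b_v$ are the nodes of $X_v$ and the nodes $a_u$ for the neighbors $u$ of $v$ in $H$. Figure~\ref{fig:edge} shows the result for a single edge.

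\smallskip\noindent
\emph{A vertex cover $C$ gives a strategy of cost at most $(m+7g)(N+|C|)$.}
A \emph{visit} to $v$ computes $X_v$, then computes $a_v$ or $b_v$ or both, and then deletes all red pebbles. Each $a_v$ and $b_v$ is saved and loses its red pebble as soon as it is computed. The at most three inputs $a_u$ of $b_v$ are loaded just before $b_v$ is computed. A visit thus needs at most $r$ red pebbles. We make three rounds of visits:
\begin{enumerate}
\item visit each $v\in C$, computing $a_v$;
\item visit each $v\notin C$, computing $a_v$ and $b_v$;
\item visit each $v\in C$ again, computing $b_v$.
\end{enumerate}
Round 2 is possible because all neighbors of a vertex outside $C$ lie in $C$. There are $N+|C|$ visits, $2N$ computations of non-sources, and at most $5N$ I/O steps. The cost is at most $m(N+|C|)+(2+5g)N$, which gives the bound.

\smallskip\noindent
\emph{Any strategy gives a vertex cover $C$ such that its cost is at least $(m-3)(N+|C|)$.}
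Order the vertices $v$ by the first computation of $a_v$, and let $C$ consist of the earlier endpoint of each edge. This is a vertex cover, and it can be read off from the strategy in polynomial time.

Every group $X_u$ receives a red pebble at least $m$ times. If $u\in C$, then $u$ has a later neighbor $v$, and the first computations of $a_u$, $a_v$ and $b_u$ occur in this order. All of $X_u$ is red at the first and the third of these steps. At the second, $X_v$ and $a_v$ hold $m+1$ red pebbles, leaving at most $3$ for $X_u$. So $X_u$ receives a red pebble at least $m-3$ more times. Each such placement costs at least $1$, which gives the bound.

\smallskip
Finally, for any $\delta\in(0,1]$, choose $m$ so that $(m+7g)/(m-3)\leq1+\delta$. By the two bounds, a strategy of cost at most $(1+\delta)\OPT$ gives a vertex cover $C$ with
\[
N+|C|\;\leq\;(1+\delta)^2(N+\VC)\;\leq\;(1+3\delta)(N+\VC).
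\]
Since $N+\VC\leq5\VC$, we get $|C|\leq(1+15\delta)\VC$. This is a PTAS-reduction, and $\delta=\gamma/15$ proves the remaining claim.
\end{proof}

We now turn to the part of the cost that a good strategy could hope to avoid.

\begin{definition}[\cite{BPY}]
The \emph{surplus cost} of an MPP strategy is its cost minus $n/k$.
\end{definition}

For $k=1$, the surplus cost comes entirely from I/O steps and recomputations. We first state the result for one-shot SPP, where only the former can occur.

\begin{theorem}\label{th:io}
For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\OPT=0$ from $\OPT>n^{1-\varepsilon}$ in one-shot SPP, even on 2-layer DAGs. Hence it is NP-hard to approximate the optimum to any finite multiplicative factor, or to an additive $n^{1-\varepsilon}$ term.
\end{theorem}

Let $(H_0,q)$ be a clique instance, where $q\geq2$ and $H_0$ has at least $q$ vertices. Form $H$ by adding $q$ new vertices, adjacent to all old vertices but not to each other. Let $H$ have $N\geq q+2$ vertices and $M$ edges, and put $Q=\binom{q+1}{2}$.

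\begin{lemma}\label{lem:order}
If $H_0$ has a $q$-clique, then the vertices of $H$ can be ordered so that the first $j$ of them span at least $qj-Q$ edges, for every $j$. Otherwise, any $q+1$ vertices of $H$ span at most $Q-1$ edges.
\end{lemma}

\begin{proof}
In the first case, list the clique, then the new vertices, then the rest. The clique vertices have $0,1,\dots,q-1$ earlier neighbors, and every other vertex has at least $q$. The total shortfall from $q$ per vertex is at most $q+(q-1)+\dots+1=Q$. In the second case, $H$ has no $(q+1)$-clique, because a clique contains at most one new vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:io}]
For an integer $T\geq1$ to be chosen later, build the following 2-layer DAG:
\begin{itemize}
\item for each edge $e$ of $H$, a group $X_e$ of $T$ sources;
\item for each vertex $v$ of $H$, a group $Y_v$ of $qT$ sinks, each having as in-neighbors all nodes of the groups $X_e$ with $v\in e$;
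\item one more sink $z$, having all sources as in-neighbors.
\end{itemize}
Set $r=1+(M+q+Q)T$. We say that a vertex $v$ is \emph{finished} at the first step by which all of $Y_v$ has been computed.

\smallskip\noindent
\emph{If $H_0$ has a $q$-clique, then $\OPT=0$.}
Compute all sources and $z$. Then compute the groups $Y_v$ in the order of Lemma~\ref{lem:order}, and delete $X_e$ as soon as both endpoints of $e$ are finished. While we work on the $(j+1)$-th vertex, at least $qj-Q$ source groups are already deleted. So the number of red pebbles is at most
\[
1+(j+1)qT+(M-qj+Q)T\;=\;r,
\]
and no I/O step is needed.

\smallskip\noindent
\emph{If $H_0$ has no $q$-clique, then every strategy has at least $T$ nodes that are not plain, even if recomputation is allowed.}
Let $S$ be the first $q+1$ vertices to be finished. Let $\tau$ be the later of two steps: the one finishing the $(q+2)$-th vertex, and the first computation of $z$.

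At step $\tau$, the sink $z$ and the sinks of $q+2$ vertices are live. So is $X_e$, for every edge $e$ not contained in $S$. Indeed, all sources are computed before $z$. Moreover, either step $\tau$ computes $z$, which uses $X_e$, or else $e$ has an endpoint that is finished at step $\tau$ or later, and the step finishing it uses $X_e$. By Lemma~\ref{lem:order}, there are at least $M-Q+1$ such edges. As $(q+2)q=q+2Q$, the number of live nodes is at least
\[
1+(q+2)qT+(M-Q+1)T\;=\;r+T,
\]
and Lemma~\ref{lem:live} applies. In one-shot SPP, each node that is not plain has an I/O step of its own, so $\OPT\geq T$.

\smallskip
It remains to choose $T$. We may assume $\varepsilon<1$. Let $s=M+qN+1$, $t=\lceil1/\varepsilon\rceil$ and $T=s^t$. Then $n\leq sT=s^{t+1}$, so the reduction takes polynomial time. Since $(t+1)(1-\varepsilon)<t$, we also have $n^{1-\varepsilon}<T$.
\end{proof}

In MPP with $k=1$, the first strategy in this proof has surplus cost $0$, and every node that is not plain adds at least $1$ to the surplus cost. This proves the case $k=1$ of the following corollary. The general case is in Appendix~\ref{app:k}.

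\begin{corollary}\label{cor:surplus}
For all fixed $k,g\in\mathbb Z^+$ and $\varepsilon>0$, it is NP-hard to approximate the optimum surplus cost in MPP to any finite multiplicative factor, or to an additive $n^{1-\varepsilon}$ term, even on 2-layer DAGs.
\end{corollary}

\appendix

\section{More processors: proofs of Theorem~\ref{th:apx} and Corollary~\ref{cor:surplus}}\label{app:k}

\begin{proof}[Proof of Theorem~\ref{th:apx}]
Take $H$ as in Lemma~\ref{lem:apx}. Form $H'$ by replacing each vertex with a clique of $k$ copies, and joining all copies of adjacent vertices. The degrees of $H'$ are at most $d=4k-1$. Build the DAG of Lemma~\ref{lem:apx} from $H'$, with $m>d$ and $r=m+d+1$.

Given a vertex cover $C$ of $H$, make the same three rounds of visits. During a visit to $v$, processor $i$ handles the $i$-th copy of $v$. The computations are done in parallel, and the I/O operations one at a time. In round 2, the $a$-nodes of all copies of $v$ are saved before the inputs of their $b$-nodes are loaded. Each vertex of $H'$ causes at most $d+2$ I/O steps, so the cost is at most $(m+c)(N+|C|)$, where $c=2+k(d+2)g$.

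Conversely, take any strategy. Order the vertices $w$ of $H'$ by the step that first computes $a_w$, and assign $w$ to a processor that computes $a_w$ in this step. Vertices assigned to the same processor are never tied. Let $I_p$ consist of the vertices assigned to $p$ that have no later neighbor assigned to $p$. This set is independent in $H'$, so it consists of copies of $|I_p|$ distinct, pairwise non-adjacent vertices of $H$. Choose the largest $I_p$, and let $C$ consist of the other vertices of $H$. Then $C$ is a vertex cover, and $\sum_p|I_p|\leq k(N-|C|)$.

Every group $X_w$ receives a red pebble at least $m$ times. Suppose that $w$ is assigned to $p$ and has a later neighbor $w'$ assigned to $p$. When $p$ first computes $a_{w'}$, it has at most $d$ pebbles on $X_w$, and $b_w$ is computed only afterwards. If $p$ computes $b_w$, then $X_w$ needs at least $m-d$ further placements. If another processor does, then $X_w$ needs $m$ placements of another shade. The number of placements is thus at least
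\[
(m-d)\Bigl(2kN-\sum_p|I_p|\Bigr)\;\geq\;k(m-d)(N+|C|).
\]
A step that places red pebbles places at most $k$ of them and costs at least $1$. So the cost is at least $(m-d)(N+|C|)$. Choose $m$ with $(m+c)/(m-d)\leq1+\delta$, and conclude as in Lemma~\ref{lem:apx}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:surplus}]
Take $k$ disjoint copies of the DAG of Theorem~\ref{th:io}, with the same formula for $r$ and with $T=(ks)^t$. Then $n\leq(ks)^{t+1}$, so again $n^{1-\varepsilon}<T$. If $H_0$ has a $q$-clique, the processors pebble one copy each in parallel, at surplus cost $0$.

Otherwise, we claim that in any strategy, each copy has at least $T$ nodes that are not plain. Here computations by different processors count separately, so a plain node only ever carries one shade. Suppose that some copy has fewer. Then each of its groups $X_e$ contains a plain node. All its plain sources carry the shade of a processor $p$ that computes $z$, and each of its sinks has a plain in-neighbor. Hence its sinks are computed only by $p$, and all its plain nodes carry the shade of $p$. As in Theorem~\ref{th:io}, at least $r+T$ nodes of the copy are live at some step. At most $r$ of them are plain, since each plain one then holds a pebble of $p$. This is a contradiction.

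Every node that is not plain takes at least one load, save or computation besides its first computation. So there are at least $n+kT$ such operations in total. A step performs at most $k$ of them, at a cost of at least $1$, and hence the surplus cost is at least $T$.
\end{proof}

\section{Other pebbling problem variants}

Two variations of the single-processor rules are also considered in~\cite{BPY}.

In the first, an I/O step replaces the old pebble instead of adding a second one. The proof of Theorem~\ref{th:io} is unaffected. In Lemma~\ref{lem:apx}, each loaded node $a_u$ is saved again after its use, which changes $7g$ to $10g$.

In the second, sources start with a blue pebble and must be loaded, or sinks must end with a blue pebble, or both. For Theorem~\ref{th:io}, add a new source feeding all old sources, and a new sink fed by all old sinks. Keep $r$ and $T$, and note that $n\leq sT$ still holds. We may assume that $H_0$ has at least $\binom q2$ edges. Then $M\geq qN-Q$, so the new sink and its in-neighbors fit into fast memory. If there is a $q$-clique, our strategy needs at most one load at the start and one save at the end. If there is none, the same $r+T$ nodes are live at step $\tau$. In this variant it is therefore NP-hard to distinguish $\OPT\leq2$ from $\OPT>n^{1-\varepsilon}$, on DAGs whose longest path has length $3$.

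\end{document}
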